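\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newcommand{\pr}{\mathsf{P}}
\newcommand{\ex}{\mathsf{E}}
\newcommand{\var}{\mathsf{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\calf}{\mathcal{F}}
\newcommand{\la}{\lambda}
\newcommand{\one}{\mathbf{1}}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}

\begin{document}

\title{Stochastic Knapsack Problems with Continuous Prices and Terminal
Rewards: The Largest Excess over the Monge-Amp\`ere Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The stochastic knapsack problem models the sale of limited resources over
time, and its fluid limit is governed by a homogeneous Monge-Amp\`ere
equation. We determine how far the value of the $n$-period problem can exceed
this limit when leftover inventory earns a nondecreasing Lipschitz terminal
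reward. We allow any number of resources, with bounded request sizes and smooth
nondegenerate reward densities. The answer depends on the maximum $\kappa_*$ of
an explicit function of the bid prices. If the maximizer is unique, interior
and nondegenerate, and capacity is slack there, the largest excess is
$\kappa_*\log(n/\log n)+c_*+o(1)$ with an explicit $c_*$. For the extremal
terminal reward, the optimal final inventory then satisfies a central limit
theorem on the scale $n/\sqrt{\log n}$ instead of $\sqrt n$. If, in addition,
periods can be empty and the $n$th problem runs over periods $n+1,\dots,2n$,
this inventory obeys the weak law of large numbers but not the strong law. We
also compute the coefficient of $\log n$ at a class of focal points of the
Monge-Amp\`ere solution.

\medskip
\noindent\textbf{Keywords:} stochastic knapsack problem, fluid limit, terminal
reward, Monge-Amp\`ere equation, martingale, central limit theorem.

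\medskip
\noindent\textbf{Mathematics Subject Classification:} 90C39, 60F05, 49L25.
\end{abstract}

\section{Introduction}
\label{sec:intro}

In the stochastic knapsack problem, requests for limited resources arrive one
at a time and must be accepted or rejected at once, see, e.g., \cite{KP}. Lu
\cite{Lu} describes its fluid limit by a first order equation with terminal
data $h$, and observes that smooth solutions satisfy the homogeneous
Monge-Amp\`ere equation, whose general solution is given in \cite{FL}. He also
states an $O(n)$ bound for the variance of the revenue, a strong law of large
numbers, and a diffusion approximation on the scale $\sqrt n$. For $h=0$, much
finer results are now available. The regret is bounded for unit demands with
finitely many prices \cite{AG}, and logarithmic in regular continuous models
\cite{Lueker,Bray}. Variance bounds are given in \cite{AGS}, and a central
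limit theorem for unit rewards and fixed capacity in \cite{AKX}. When the
knapsack is one stage of a larger problem, however, leftover inventory has a
value, and with economies of scale this value is not concave. We show how far
the first and second order approximations extend to such terminal data.

The closest earlier results concern Hamilton-Jacobi equations. The classical
error bound for monotone schemes \cite{CL} corresponds to $O(\sqrt n)$ in our
scaling. For a vanishing viscosity $\varepsilon$, which plays the role of
$1/n$, logarithmic terms go back to Fleming \cite{Fleming}. The optimal order
$\varepsilon\log(1/\varepsilon)$ for quadratic and uniformly convex
Hamiltonians was established in \cite{QSTY,CD1,CD2,CG}. For the quadratic
Hamiltonian in dimension $m$, Chaintron and Daudin \cite{CD1} place the
relevant one-sided constant between $(m-1)/2$ and $m/2$. They also ask how this
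constant is related to the singularities of the limit \cite{CD1,CD2}. The order
$\log n$ is therefore to be expected for the knapsack, and our concern is with
what lies beyond the order. The new feature is that the noise depends on the
control. This produces a $\log\log n$ term in the value and a new scale for the
fluctuations.

The setup is as follows. There are $m$ resources, $n$ periods, and an initial
inventory $nd$, where $d\in(0,\infty)^m$. The request $(R_s,Q_s)$ of period $s$
offers the reward $R_s$ for the vector of quantities $Q_s$. A policy chooses
$I_s\in\{0,1\}$. Requests and decisions are adapted to a filtration $(\calf_s)$
with $\calf_0$ trivial, and $(R_s,Q_s)$ is independent of $\calf_{s-1}$. The
revenue and the consumption are
\[
X=\sum_s I_sR_s,\qquad Y=\sum_s I_sQ_s .
\]
A policy is feasible if $Y\le nd$, where inequalities between vectors are read
coordinatewise. Its payoff is $X+nh(d-Y/n)$. Throughout the paper we assume the
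following.

\begin{itemize}
\item The requests are i.i.d., $R\ge0$, $\ex R^2<\infty$, and
$Q\in\mathbb R^m_+$ is bounded.
\item A number $K\ge \ex R/\min_i d_i$ is fixed, and $\Lambda=[0,K]^m$ is the
set of bid prices. The terminal reward $h:[0,d]\to\mathbb R$ is
\emph{admissible}, that is, nondecreasing and $K$-Lipschitz in each coordinate.
\item Given $Q=q\ne0$, the reward has a bounded density $\rho(\cdot|q)$ whose
restriction to $[0,K|q|_1]$ has three bounded continuous derivatives. All these
bounds are uniform in $q$. The matrix
$H(\la)=\ex[QQ^{T}\rho(\la\cdot Q|Q);\,Q\ne0]$ is positive definite on
$\Lambda$.
\end{itemize}

The optimal expected payoff is $V_n(h)=v_n(nd)$, where $v_0(x)=nh(x/n)$ and
\begin{equation}\label{dp}
v_{t+1}(x)=v_t(x)+\ex\big[(R-v_t(x)+v_t(x-Q))^+;\ Q\le x\big].
\end{equation}
By \emph{the optimal policy} we mean the one that accepts when $Q\le x$ and
$R\ge v_t(x)-v_t(x-Q)$. The fluid value is
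\[
u(h)=\sup\big\{\ex[R\alpha]+h(d-\ex[Q\alpha]):\
\alpha=\alpha(R,Q)\in[0,1],\ \ex[Q\alpha]\le d\big\}.
\]
This is the Hopf-Lax formula, one unit of time before the deadline, for
\begin{equation}\label{hj}
u_t+g(\nabla u)=0,\qquad g(\la)=\ex(R-\la\cdot Q)^+ .
\end{equation}
Wherever a solution is $C^2$, differentiation gives $\det D^2u=0$ in the time
and inventory variables. For concave $h$, Jensen's inequality gives
$V_n(h)\le nu(h)$. We study the largest error in the other direction,
\[
\Gamma_n=\sup_{h\ \mathrm{admissible}}\,[\,V_n(h)-nu(h)\,].
\]

The simplest case of our results reads as follows. There are $n$ units and $n$
unit requests with prices uniform on $[0,1]$, and $k$ leftover units are worth
$k^2/(2n)$. Every fixed threshold has fluid value $n/2$. Nevertheless,
\begin{equation}\label{example}
V_n=\frac n2+\frac18\log\frac{n}{\log n}+o(1),\qquad
\frac{Y-n/2}{n/\sqrt{\log n}}\Rightarrow\mathcal N\Big(0,\frac14\Big),\qquad
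\var X\sim\frac{n^2}{16\log n}
\end{equation}
under the optimal policy. No admissible reward with $K=1$ has a larger excess.
The large fluctuations cannot be avoided cheaply: every policy with
$\var Y=O(n)$ loses at least $(\frac18-o(1))\log n$.

Our model differs from the recursion in \cite{Lu} in two ways. That recursion
has no terminal reward, although its limit equation is posed for general $h$.
Our examples therefore limit the extension of its results to general $h$, and
make no claim about $h=0$. Also, it is written for discrete prices, while we
work with densities, as the exponential example of \cite{Lu} does.

We reduce $\Gamma_n$ to a maximization over martingales of bid prices.
Martingale multipliers are classical in stochastic programming \cite{RW}, and
the resulting problem resembles the maximal variation problem of Mertens and
Zamir \cite{MZ}. In the example, the optimal policy lowers its threshold after a
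sale, so that sales reinforce themselves as in a P\'olya urn. Urns produce
similar logarithmic terms in universal coding \cite{KT}.

Sec.~\ref{sec:conv} contains the expansion of $\Gamma_n$.
Sec.~\ref{sec:second} treats the fluctuations and the strong law. In
Sec.~\ref{sec:multi}, we give examples in every dimension and consider terminal
rewards whose characteristics focus only to a finite order.

\section{Convergence Results}
\label{sec:conv}

The letters $c,C$ denote positive constants that may change from line to line.
They do not depend on $n$, on the period, or on the policy or martingale under
consideration. For a random vector, $\var Y=\ex|Y-\ex Y|^2$. For
$\la\in\Lambda$, put
\begin{gather*}
\mu(\la)=\ex[Q\one\{R>\la\cdot Q\}],\qquad
\xi_s(\la)=\mu(\la)-Q_s\one\{R_s>\la\cdot Q_s\},\\
\Sigma(\la)=\ex[\xi_s(\la)\xi_s(\la)^T],\qquad
\kappa(\la)=\tfrac12\tr\big(H(\la)^{-1}\Sigma(\la)\big),\qquad
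\kappa_*=\max_\Lambda\kappa .
\end{gather*}
Then $\nabla g=-\mu$ and $D^2g=H$. The functions $\mu,H,\Sigma,\kappa$ are
$C^3$ on $\Lambda$, and $\ex|\xi_s(\la)-\xi_s(\la')|^2\le C|\la-\la'|$. If
$\la$ is interior and $e\neq0$, then $e^TH(\la)e>0$ implies that
$e\cdot Q\one\{R>\la\cdot Q\}$ is zero with positive probability and nonzero
with positive probability. Hence $\Sigma(\la)$ is positive definite and
$\mu(\la)\ne0$.

For $y\in\mathbb R^m$, define
\[
f(y)=\min_{\la\in\Lambda}\{\la\cdot y+g(\la)\},
\]
and let $\pi(y)$ be the minimizer. As $g$ is strongly convex on $\Lambda$, the
map $\pi=\nabla f$ is Lipschitz. We have $\pi(\mu(\la))=\la$, and
$y=\mu(\pi(y))$ whenever $\pi(y)$ is interior. We first show that a single
terminal reward is extremal for all $n$.

\begin{lem}\label{lem:ext}
For admissible $h$, $u(h)=\max_{0\le y\le d}\{f(y)+h(d-y)\}$. The convex
function $h_*(x)=-f(d-x)$ is admissible, $u(h_*)=0$, and
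\[
\Gamma_n=V_n(h_*)=\sup\ex[X-nf(Y/n)],
\]
where the supremum is over feasible policies.
\end{lem}
{\bf Proof} We always have $\ex[R\alpha]\le f(\ex[Q\alpha])$, so $u(h)$ is at
most the stated maximum. Since
$g(\la)=\sup_\alpha\ex[(R-\la\cdot Q)\alpha]$, the minimax theorem gives
\[
f(y)=\sup_\alpha\big\{\ex[R\alpha]-K|(\ex[Q\alpha]-y)^+|_1\big\}.
\]
Fix $y\in[0,d]$ and $\alpha$. Put $y'=\ex[Q\alpha]$ and
$\eta=|(y'-d)^+|_1/\min_id_i$. The rule $\alpha/(1+\eta)$ consumes at most
$y'\wedge d$. It earns at least
$\ex[R\alpha]-\eta\ex R\ge\ex[R\alpha]-K|(y'-d)^+|_1$, and its terminal reward
is at least $h(d-y)-K|(y'\wedge d-y)^+|_1$. The two losses add up to
$K|(y'-y)^+|_1$. Taking the supremum over $\alpha$ gives
$u(h)\ge f(y)+h(d-y)$.

In particular, $h-u(h)\le h_*$. Finally, $h_*$ is admissible because its
gradient lies in $\Lambda$, and the remaining claims follow. $\Box$

\medskip
The characteristic of (\ref{hj}) that ends at $x$ starts from
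$x+\mu(\nabla h(x))$. For $h_*$, this point is $d$ whenever $\nabla h_*(x)$ is
interior. Thus the extremal Monge-Amp\`ere solution contains a cone whose
vertex is the initial state.

A \emph{price martingale} is a $\Lambda$-valued martingale $(\la_s)$. Define
\[
J_N=\ex\Big[\sum_{s=1}^N(R_s-\la_s\cdot Q_s)^+-Ng(\la_N)\Big].
\]
Note that $\la_s$ may depend on the request of period $s$. Call a closed ball
$U\subset\Lambda$ \emph{safe} if
$\ex[Q\one\{R>\min_{\la\in U}\la\cdot Q\}]<d$. Every interior point $\bar\la$
with $\mu(\bar\la)<d$ is the center of a safe ball.

\begin{lem}\label{lem:dual}
Suppose that the inventory is $nd$ and that $N\le n$ periods are available.
\begin{itemize}
\item[(a)] For any policy, the price martingale $\la_s=\ex[\pi(Y/n)|\calf_s]$
satisfies
\[
\ex[X-nf(Y/n)]\le J_N-(n-N)\ex g(\la_N).
\]
\item[(b)] Let $(\la_s)$ be a martingale with values in a fixed safe ball. The
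policy $I_s=\one\{R_s>\la_s\cdot Q_s\}$ violates $Y\le nd$ with probability at
most $Ce^{-cn}$. When stopped just before the first violation, it satisfies
\[
\ex[X-nf(Y/n)]\ge J_N-(n-N)\ex g(\la_N)-Ce^{-cn}.
\]
\end{itemize}
\end{lem}
{\bf Proof} For any policy and any price martingale,
\[
\ex[X-\la_N\cdot Y]=\ex\sum_s I_s(R_s-\la_s\cdot Q_s)
\le\ex\sum_s(R_s-\la_s\cdot Q_s)^+,
\]
with equality for the unstopped policy in (b). Also
$nf(Y/n)\le\la_N\cdot Y+ng(\la_N)$, with equality for the martingale in (a).
This proves (a), and the inequality in (b) for the unstopped policy.

In (b), $Y$ is dominated by a sum of $n$ bounded i.i.d.\ vectors whose mean is
less than $d$. Hoeffding's inequality bounds the probability of a violation. On
that event, stopping changes the payoff by at most $\sum_sR_s+Cn$, and the
Cauchy-Schwarz inequality completes the proof. $\Box$

\medskip
To estimate $J_N$, write $J_N=\sum_{s\le N}j_s$, where
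\[
j_s=\ex\big[(R_s-\la_s\cdot Q_s)^+-sg(\la_s)+(s-1)g(\la_{s-1})\big].
\]
A \emph{penalty of weight $w\ge0$} is a $C^2$ function $\Phi$ on $\Lambda$ such
that $D^2\Phi\succeq c_0wI$ and $D^2\Phi$ is $C_0w$-Lipschitz. The constants
below may depend on $c_0,C_0>0$, but not otherwise on $\Phi$ or $w$. Put
\begin{gather*}
A_s(\la)=sH(\la)+D^2\Phi(\la),\qquad
k_s(\la)=\tfrac12\tr\big(A_s(\la)^{-1}\Sigma(\la)\big),\\
\Delta_s=\la_s-\la_{s-1},\qquad
\hat\Delta_s=A_s(\la_{s-1})^{-1}\xi_s(\la_{s-1}).
\end{gather*}
The functions $A_s^{-1}$ and $k_s$ are bounded by $C/(s+w)$, and so are their
Lipschitz constants. The $\hat\Delta_s$ are martingale differences with
$|\hat\Delta_s|\le C/(s+w)$. The next lemma shows that they are essentially the
best increments.

\begin{lem}\label{lem:step}
For every price martingale and every $s\ge1$,
\[
j_s-\ex[\Phi(\la_s)-\Phi(\la_{s-1})]\le\ex k_s(\la_{s-1})
-c(s+w)\ex|\Delta_s-\hat\Delta_s|^2+\frac{C}{(s+w)^2}.
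\]
If $\Delta_s=\hat\Delta_s\one_E$ with $E\in\calf_{s-1}$, then the left side is
at least $\ex[k_s(\la_{s-1})\one_E]-C/(s+w)^2$.
\end{lem}
{\bf Proof} Drop the index $s$, and write $\la=\la_{s-1}$, $\tau=s+w$,
$F=sg+\Phi$ and $\ell(\la')=(R-\la'\cdot Q)^+$. Since
$\ex\ell(\la)=\ex g(\la)$ and $\Delta$ has conditional mean zero, the left side
equals $\ex\Psi$, where
\[
\Psi=\big[\ell(\la+\Delta)-\ell(\la)+\mu(\la)\cdot\Delta\big]
-\big[F(\la+\Delta)-F(\la)-\nabla F(\la)\cdot\Delta\big].
\]
Strong convexity gives $\Psi\le C|\Delta|-c\tau|\Delta|^2$. Hence there is a
constant $M$ such that $|\hat\Delta|\le M/\tau$ and
\begin{equation}\label{far}
\Psi\le-c\tau|\Delta-\hat\Delta|^2\qquad\text{when }|\Delta|>M/\tau .
\end{equation}

Now let $|\Delta|\le M/\tau$. The function $\ell$ is affine on each side of one
hyperplane. So the first bracket is $\xi(\la)\cdot\Delta+\eta$, where
\[
0\le\eta\le\frac C\tau\,\one\{Q\ne0,\ |R-\la\cdot Q|\le C/\tau\}.
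\]
This upper bound has expectation $O(\tau^{-2})$, because the densities are
bounded. The second bracket is
$\frac12\Delta^TA(\la)\Delta+O(\tau|\Delta|^3)$. Completing the square gives
\begin{equation}\label{near}
\Psi=\tfrac12\xi^TA^{-1}\xi
-\tfrac12(\Delta-\hat\Delta)^TA(\Delta-\hat\Delta)+\eta+O(\tau^{-2}).
\end{equation}
The first term is nonnegative and has conditional mean $k_s(\la)$. The upper
bound now follows from (\ref{far}) and (\ref{near}). For the lower bound, use
(\ref{near}) on $E$ and $\Psi=0$ off $E$. $\Box$

\medskip
Let $\bar\la$ be the center of a fixed safe ball $U$. The \emph{greedy
martingale} starts at $\bar\la$. It takes the step $\Delta_s=\hat\Delta_s$ while
$\la_{s-1}$ lies in the concentric ball of half the radius, and it is frozen
once it has left that ball. For large $w$, it stays in $U$. As
$\sum_s(s+w)^{-2}\le1/w$, the Azuma-Hoeffding inequality gives, for every
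$p<\infty$,
\begin{equation}\label{azuma}
\|\la_s-\bar\la\|_{L^p}\le C_pw^{-1/2},\qquad
\pr[\text{frozen by time }s]\le Cw^{-2}.
\end{equation}

\begin{lem}\label{lem:pen}
Let $\bar\la$ be as above, and let $\Phi$ be a penalty of weight $w\ge1$ that
vanishes at $\bar\la$ together with its gradient. Put
\[
S=\sum_{s\le N}k_s(\bar\la),\qquad
D=\Phi(\la_0)+\sum_{s\le N}(s+w)\ex|\Delta_s-\hat\Delta_s|^2,\qquad
\epsilon=\frac{\log(2+N/w)}{\sqrt w}.
\]
If $\epsilon$ is small enough, every price martingale satisfies
\[
\max_{s\le N}\ex|\la_s-\bar\la|^2\le C(1+D)/w,\qquad
J_N-\ex\Phi(\la_N)\le S-cD+C\epsilon,
\]
and the greedy martingale satisfies $J_N-\ex\Phi(\la_N)\ge S-C\epsilon$.
\end{lem}
{\bf Proof} We have $|\la_0-\bar\la|^2\le C\Phi(\la_0)/w$ and
$|\Delta_s|^2\le2|\Delta_s-\hat\Delta_s|^2+C(s+w)^{-2}$. The first claim follows
from the orthogonality of martingale increments. Consequently,
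\[
\sum_{s\le N}\ex|k_s(\la_{s-1})-k_s(\bar\la)|
\le C\sqrt{\frac{1+D}{w}}\sum_{s\le N}\frac1{s+w}\le C\epsilon(1+D).
\]
Sum the upper bound of Lemma \ref{lem:step} over $s$, and absorb $C\epsilon D$
into $cD$. This gives the second claim. For the greedy martingale, sum the
lower bound of Lemma \ref{lem:step} and use (\ref{azuma}). $\Box$

\medskip
We can now identify the leading term, and show that a policy must pay for any
unbounded excess with variance.

\begin{thm}\label{thm:var}
For every admissible $h$ and every feasible policy,
\begin{equation}\label{tradeoff}
\ex[X+nh(d-Y/n)]\le nu(h)+\kappa_*\log\Big(1+\frac{\var Y}{n}\Big)+C,
\end{equation}
where $C$ does not depend on $h$. If $\mu(\la_*)<d$ for some maximizer $\la_*$
of $\kappa$, then $\Gamma_n/\log n\to\kappa_*$.
\end{thm}
{\bf Proof} By Lemmas \ref{lem:ext} and \ref{lem:dual}(a), it suffices to bound
$J_n$ when $\la_n=\pi(Y/n)$. Take $\Phi(\la)=w|\la|^2/2$ with
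$w=n^2/(n+\var Y)$. Since $\pi$ is Lipschitz,
$\ex\Phi(\la_n)-\Phi(\la_0)=\frac w2\var\la_n\le C$. Also
$A_s\succeq(s+cw)H$, so $k_s\le\kappa_*/(s+cw)$. Lemma \ref{lem:step} gives
$J_n\le\kappa_*\log(1+n/(cw))+C$, which implies (\ref{tradeoff}). As
$\var Y\le Cn^2$, we get $\Gamma_n\le\kappa_*\log n+C$.

Next, let $\bar\la$ be interior with $\mu(\bar\la)<d$. Take $w=\log^4n$ and
$\Phi(\la)=\frac w2(\la-\bar\la)^TH(\bar\la)(\la-\bar\la)$, so that
$k_s(\bar\la)=\kappa(\bar\la)/(s+w)$. By Lemma \ref{lem:pen}, the greedy
martingale has
\begin{equation}\label{local}
J_N\ge(\kappa(\bar\la)-o(1))\log n\qquad\text{for }n/2\le N\le n .
\end{equation}
Apply Lemma \ref{lem:dual}(b) with $N=n$, let $n\to\infty$, and then let
$\bar\la\to\la_*$. $\Box$

\medskip
The finer expansion requires the following condition.

\begin{itemize}
\item[(M)] The maximizer $\la_*$ of $\kappa$ on $\Lambda$ is unique and
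interior, the matrix $B=-D^2\kappa(\la_*)$ is positive definite, and
$y_*=\mu(\la_*)<d$.
\end{itemize}
Write $H_*=H(\la_*)$ and $\Sigma_*=\Sigma(\la_*)$. Choose a basis
$e_1,\dots,e_m$ with $e_i^TH_*e_j=\delta_{ij}$ and
$e_i^TBe_j=\beta_i\delta_{ij}$. The numbers $\kappa_i=\frac12e_i^T\Sigma_*e_i$
add up to $\kappa_*$.

\begin{thm}\label{thm:exp}
Under {\rm(M)},
\[
\Gamma_n=\kappa_*\log\frac{n}{\log n}-\sum_{i=1}^m\kappa_i\log\beta_i+o(1).
\]
\end{thm}
{\bf Proof} Split the horizon at $N=\lceil\log^2n\rceil$, and put
$L=\sum_{N<s\le n}1/s\sim\log n$. We will see that the late periods contribute
about $L\,\ex\kappa(\la_N)$. For the early periods, this acts as a penalty on
moving away from $\la_*$.

Since $\kappa_*-\kappa$ need not be convex, we replace it by a convex minorant.
Let $r^2=(\la-\la_*)^TB(\la-\la_*)$ with $r\ge0$, and put
\[
\chi(\la)=\frac{r^2}{2(1+Mr)} .
\]
By (M), $\kappa_*-\kappa\ge\frac{r^2}2\max\{1-Cr,c\}$ on $\Lambda$. So we can
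fix $M$ large enough that
\begin{equation}\label{minorant}
0\le\kappa_*-\kappa-\chi\le Cr^3 .
\end{equation}
In coordinates where $B=I$, the Hessian of $\chi$ has radial eigenvalue
$(1+Mr)^{-3}$ and tangential eigenvalue $(1+Mr/2)(1+Mr)^{-2}$. Both are smooth
positive functions of $r$ that equal $1$ at $r=0$. Hence $D^2\chi$ is Lipschitz
and positive definite on $\Lambda$, and $D^2\chi(\la_*)=B$.

For $s\le N$ we use the penalty $\Phi=L\chi$, of weight $L$, and for $s>N$ we
use the penalty $0$. Define $\hat\Delta_s$ accordingly. Let $S,D,\epsilon$ be
as in Lemma \ref{lem:pen} with $\bar\la=\la_*$. Then $\epsilon\to0$, and
\[
S=\sum_i\kappa_i\sum_{s\le N}\frac1{s+L\beta_i}
=\sum_i\kappa_i\log\frac{N}{L\beta_i}+o(1).
\]
Since $L=\log(n/N)+o(1)$, the claim is that $\Gamma_n=S+L\kappa_*+o(1)$.

For the upper bound, take any price martingale, and put
$D'=\sum_{N<s\le n}s\,\ex|\Delta_s-\hat\Delta_s|^2$. Taylor's formula and the
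martingale property give, for $N\le s\le n$,
\begin{equation}\label{late}
|\ex\kappa(\la_s)-\ex\kappa(\la_N)|\le C\ex|\la_n-\la_N|^2\le C(1+D')/N .
\end{equation}
For $s>N$ we have $k_s=\kappa/s$, so Lemma \ref{lem:step} yields
\[
J_n-J_N\le L\,\ex\kappa(\la_N)-cD'+CL(1+D')/N .
\]
Lemma \ref{lem:pen} gives $J_N\le S+L\,\ex\chi(\la_N)-cD+C\epsilon$. Add these
bounds, and use (\ref{minorant}) and $L/N\to0$. Uniformly over price
martingales,
\begin{equation}\label{stab}
J_n\le S+L\kappa_*-c(D+D')+o(1).
\end{equation}
The upper bound follows from Lemmas \ref{lem:ext} and \ref{lem:dual}(a).

For the lower bound, run the greedy martingale from $\la_*$ through both
phases. As $N\ge L$, all its steps are at most $C/(s+L)$. So (\ref{azuma})
holds up to time $n$ with $w=L$, and $\ex|\la_n-\la_N|^2\le C/N$. The lower
bounds in Lemmas \ref{lem:pen} and \ref{lem:step}, with the first inequality of
(\ref{late}), give
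\[
J_N\ge S+L\,\ex\chi(\la_N)-C\epsilon,\qquad
J_n-J_N\ge L\,\ex\kappa(\la_N)-CL(N^{-1}+L^{-2}).
\]
By (\ref{minorant}) and (\ref{azuma}),
$L\,\ex[\chi(\la_N)+\kappa(\la_N)]\ge L\kappa_*-CL^{-1/2}$. Therefore
$J_n\ge S+L\kappa_*-o(1)$, and Lemma \ref{lem:dual}(b) completes the proof.
$\Box$

\medskip
For example, let $m=K=1$ and $d=\theta\in(\frac12,1]$. With probability
$\theta$, a unit request arrives with a price uniform on $[0,1]$. Otherwise
$R=Q=0$. Then
\[
\mu(\la)=\theta(1-\la),\qquad H=\theta,\qquad
\kappa=\frac{\mu(1-\mu)}{2\theta},\qquad
h_*(x)=\frac{x^2}{2\theta}-\frac\theta2 .
\]
Condition (M) holds with $y_*=\frac12$ and $B=\theta$. Hence $\beta_1=1$ and
$\Gamma_n=\frac1{8\theta}\log(n/\log n)+o(1)$. The case $\theta=1$ is the first
formula in (\ref{example}).

\section{Second Order Approximations}
\label{sec:second}

For the terminal reward $h_*$, the fluid problem has a continuum of optimal
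solutions. We show that the stochastic problem selects $y_*$ among them, but
approaches it very slowly. Define the positive definite matrix
\[
\Omega=H_*\int_0^\infty(\tau H_*+B)^{-1}\Sigma_*(\tau H_*+B)^{-1}\,d\tau\;H_* .
\]

\begin{thm}\label{thm:clt}
Assume {\rm(M)}, and let the terminal reward be $h_*$. For any sequence of
feasible policies with expected payoffs $V_n(h_*)-o(1)$,
\[
\frac{Y-ny_*}{n/\sqrt{\log n}}\Rightarrow\mathcal N(0,\Omega).
\]
Under the optimal policy, we also have
\[
\frac{X-nf(y_*)}{n/\sqrt{\log n}}\Rightarrow\mathcal N(0,\la_*^T\Omega\la_*),
\]
although the total payoff has variance $O(n)$. In both limits, the first two
moments converge.
\end{thm}
{\bf Proof} We keep the notation of the last proof, and take the martingale of
Lemma \ref{lem:dual}(a). By (\ref{stab}) and Theorem \ref{thm:exp},
$D+D'\to0$. Write
\[
\la_n-\la_*=(\la_0-\la_*)+\sum_{s\le N}(\Delta_s-\hat\Delta_s)
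+(\la_n-\la_N)+\sum_{s\le N}\hat\Delta_s .
\]
The first two terms have second moments at most $CD/L$. The third has second
moment at most $C/N$, by (\ref{late}). For the last term, Lemma \ref{lem:pen}
gives
\[
\ex\big|\hat\Delta_s-(sH_*+LB)^{-1}\xi_s(\la_*)\big|^2
\le\frac{C\,\ex|\la_{s-1}-\la_*|}{(s+L)^2}\le\frac{CL^{-1/2}}{(s+L)^2},
\]
and these errors are martingale differences. Therefore
\[
\sqrt L(\la_n-\la_*)-T_n\to0\ \text{ in mean square},\qquad
T_n=\sqrt L\sum_{s\le N}(sH_*+LB)^{-1}\xi_s(\la_*).
\]

The summands of $T_n$ are independent, centered, and bounded by
$C\sqrt L/(s+L)$. The covariance of $T_n$ is a Riemann sum that converges to
$H_*^{-1}\Omega H_*^{-1}$. By Lindeberg's theorem, $T_n$ is asymptotically
normal. Its fourth moments are bounded, so $L|\la_n-\la_*|^2$ is uniformly
integrable. As $\la_n-\la_*$ is bounded and tends to zero in probability, it
follows that $L\,\ex|\la_n-\la_*|^4\to0$.

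If $\la_n$ is interior, then $Y/n=\mu(\la_n)$. Otherwise $|\la_n-\la_*|\ge c$.
In both cases,
\[
Y/n-y_*=-H_*(\la_n-\la_*)+O(|\la_n-\la_*|^2).
\]
Hence $\sqrt L(Y/n-y_*)+H_*T_n\to0$ in mean square, which proves the claims on
$Y$.

For the optimal policy, we use the Bellman martingale, as in \cite{AGS}. Let
$X_s,Y_s$ be the revenue and the consumption after $s$ periods. By (\ref{dp}),
the increments of $X_s+v_{n-s}(nd-Y_s)$ are $Z_s-\ex[Z_s|\calf_{s-1}]$, where
$Z_s$ is the integrand in (\ref{dp}). Since $v_t$ is nondecreasing,
$0\le Z_s\le R_s$. So the payoff $X-nf(Y/n)$ has variance at most $n\ex R^2$.
Its mean is $\Gamma_n=O(\log n)$. The claims on $X$ now follow from
$f(y)=f(y_*)+\la_*\cdot(y-y_*)+O(|y-y_*|^2)$. $\Box$

\medskip
For $m=1$, we have $\Omega=H_*\Sigma_*/B$. With uniform prices and $\theta=1$,
this gives $\Omega=\frac14$ and $\la_*=\frac12$, which completes the proof of
(\ref{example}).

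The formula for $T_n$ shows that the fluctuation is decided in an initial
stretch whose length is of order $\log n$. Averages over moving windows of
logarithmic length do not obey the strong law, as Erd\H{o}s and R\'enyi showed
\cite{ER}. The knapsack inherits this behavior. In the scaling of \cite{Lu},
the $n$th problem runs from time $nt$ to time $nT$. We take $t=1$ and $T=2$.

\begin{thm}\label{thm:slln}
Assume {\rm(M)} and $\theta_0=\pr[R=0,\,Q=0]>0$. Take one i.i.d.\ sequence of
requests. Let $X^{(n)}$ and $Y^{(n)}$ be the revenue and the consumption of the
optimal policy for $h_*$ on the periods $n+1,\dots,2n$. Then
$Y^{(n)}/n\to y_*$ and $X^{(n)}/n\to f(y_*)$ in probability. However, there is
a constant $\delta>0$ such that
\[
\limsup_n|Y^{(n)}/n-y_*|\ge\delta\qquad\text{almost surely.}
\]
If $m=1$, then also $\liminf_nX^{(n)}/n\le f(y_*)-\delta$ almost surely.
\end{thm}
{\bf Proof} Convergence in probability follows from Theorem \ref{thm:clt}. Fix
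$b>0$ with $\gamma=b\log(1/\theta_0)<1$, and put $r_n=\lceil b\log n\rceil$.
Let $E_n$ be the event that the periods $n+1,\dots,n+r_n$ are all empty.

We first condition on $E_n$. The policy is then optimal for the inventory $nd$
and $N=n-r_n$ periods. Lemma \ref{lem:step} with $\Phi=0$ gives
$J_N\le\kappa_*\log n+C$ for every price martingale. By Lemma
\ref{lem:dual}(a), the conditional expected payoff is at most
\[
\kappa_*\log n+C-r_n\,\ex[g(\pi(Y^{(n)}/n))\,|\,E_n].
\]
By (\ref{local}), (\ref{azuma}) and Lemma \ref{lem:dual}(b), it is at least
$(\kappa(\bar\la)-bg(\bar\la)-o(1))\log n$, for any fixed $\bar\la$ near
$\la_*$. Since $\nabla\kappa(\la_*)=0$ and $\nabla g(\la_*)\ne0$, we can choose
$\bar\la$ with $\kappa(\bar\la)-bg(\bar\la)>\kappa_*-bg(\la_*)$. It follows
that
\[
\limsup_n\ex[g(\pi(Y^{(n)}/n))\,|\,E_n]<g(\la_*).
\]
As $g$ is bounded on $\Lambda$, there are $c_1>0$ and $n_0$ such that
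\[
\pr[G_n|E_n]\ge c_1\quad\text{for }n\ge n_0,\qquad
G_n=\{g(\pi(Y^{(n)}/n))\le g(\la_*)-c_1\}.
\]

Next, the interval $[2^k,2^{k+1})$ contains at least $c2^k/k$ indices $n$ whose
windows $n+1,\dots,n+r_n$ are disjoint. Each has
$\pr[E_n]\ge c2^{-\gamma k}$. The probability that none of these events occurs
is at most $\exp(-c2^{(1-\gamma)k}/k)$, which is summable. So infinitely many
$E_n$ occur, almost surely.

Let $n_{k+1}$ be the first $n>2n_k$ for which $E_n$ occurs. For $k\ge1$, the
time $n_k+r_{n_k}$ is a stopping time, and $G_{n_1},\dots,G_{n_{k-1}}$ are
decided by then. Given the history up to that time, $G_{n_k}$ has probability
at least $c_1$. By the conditional Borel-Cantelli lemma, infinitely many $G_n$
occur almost surely. On $G_n$ we have $|Y^{(n)}/n-y_*|\ge c$, because
$g\circ\pi$ is Lipschitz and $\pi(y_*)=\la_*$.

If $m=1$, then $g\circ\pi$ is also nondecreasing, so $Y^{(n)}/n\le y_*-c$ on
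$G_n$. By the ordinary strong law,
\[
\frac{X^{(n)}}n\le\la_*\frac{Y^{(n)}}n+\frac1n\sum_{s=n+1}^{2n}(R_s-\la_*Q_s)^+
=f(y_*)+\la_*\Big(\frac{Y^{(n)}}n-y_*\Big)+o(1)
\]
almost surely. Since $\la_*>0$, the last claim follows. $\Box$

\section{Multi-dimensional Problems and Focal Points}
\label{sec:multi}

We first check that (M) can hold in every dimension. Let $K=1$ and $d_i=1$.
Suppose that each product is requested singly with probability
$\vartheta\le1/m$, at a price whose density is proportional to $e^{-ap}$ on
$[0,1]$. Otherwise the period is empty. Let $x_i$ be the probability that this
price exceeds $\la_i$, and put $\nu=1/(e^a-1)$. The matrix $H$ is diagonal, and
\[
\kappa(\la)=\sum_{i=1}^m\frac{x_i(1-\vartheta x_i)}{2a(x_i+\nu)} .
\]
Each summand has a negative second derivative in $x_i$. Its critical point is
$\sqrt{\nu^2+\nu/\vartheta}-\nu$, which lies in $(0,1)$ for large $a$. Thus (M)
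holds. It continues to hold if bundles with smooth reward densities are mixed
in with a small enough probability, since this changes $\kappa$ only slightly
in $C^2$.

A logarithmic excess does not require the characteristics to focus completely,
as they do for $h_*$. For an admissible $h$, define the fluid loss
\[
\psi(y)=u(h)-f(y)-h(d-y)\ge0,\qquad 0\le y\le d .
\]
Suppose that $\psi$ vanishes only at $\bar y=\mu(\bar\la)<d$, where $\bar\la$
is interior. If $h$ is smooth, then
$D^2\psi(\bar y)=H(\bar\la)^{-1}-D^2h(d-\bar y)$. This matrix is singular
exactly when the characteristic map $x\mapsto x+\mu(\nabla h(x))$ has a
singular Jacobian at $d-\bar y$, that is, when the initial state is a focal
point.

We describe the order of focusing by a basis $\tilde e_1,\dots,\tilde e_m$ and
finite exponents $p_1\ge\dots\ge p_m\ge2$. We assume that, for small $z$,
\begin{equation}\label{type}
c\sum_i|z_i|^{p_i}\le\psi\Big(\mu\Big(\bar\la+\sum_iz_i\tilde e_i\Big)\Big)
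\le C\sum_i|z_i|^{p_i}.
\end{equation}
In this section, $e_1,\dots,e_m$ is the basis obtained from
$\tilde e_1,\dots,\tilde e_m$, in that order, by Gram-Schmidt orthonormalization
in the inner product given by $H(\bar\la)$. Constants may now depend on $h$.

\begin{thm}\label{thm:focal}
Let $h$ be admissible. Suppose that $\psi$ vanishes only at $\mu(\bar\la)<d$,
with $\bar\la$ interior, and that {\rm(\ref{type})} holds. Then
\[
V_n(h)=nu(h)+\sum_{i=1}^m\Big(\frac12-\frac1{p_i}\Big)\,
e_i^T\Sigma(\bar\la)e_i\,\log n+O(1).
\]
\end{thm}
{\bf Proof} Write $\la=\bar\la+\sum_iz_i(\la)e_i$ and
$\phi(\la)=\sum_i|z_i(\la)|^{p_i}$. The $i$th coordinate in either basis is a
combination of the coordinates with index $j\ge i$ in the other. On bounded
sets, $|z_j|^{p_i}\le C|z_j|^{p_j}$ for $j\ge i$. So (\ref{type}) also holds in
the basis $(e_i)$.

Near $\bar y$ we have $y=\mu(\pi(y))$. Away from $\bar y$, both $\psi$ and
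$\phi\circ\pi$ are continuous and positive. Hence
$c\,\phi\circ\pi\le\psi\le C\,\phi\circ\pi$ on $[0,d]$. By the definition of
$\psi$,
\begin{equation}\label{loss}
V_n(h)-nu(h)=\sup\ex[X-nf(Y/n)-n\psi(Y/n)].
\end{equation}

Put $w_i=n^{2/p_i}$, so that $n|z_i|^{p_i}\ge w_iz_i^2-1$. For a small constant
$c_2>0$, the function $\Phi=\frac{c_2}2\sum_iw_iz_i^2$ therefore satisfies
$n\psi\ge\Phi\circ\pi-C$. It is a penalty of weight $w_1$. In Lemma
\ref{lem:pen} with $N=n$, we have $\epsilon\to0$ and
\[
S=\frac12\sum_ie_i^T\Sigma(\bar\la)e_i\sum_{s\le n}\frac1{s+c_2w_i}
=\frac12\sum_ie_i^T\Sigma(\bar\la)e_i\,\log\frac n{w_i}+O(1).
\]
Lemmas \ref{lem:dual}(a) and \ref{lem:pen} bound (\ref{loss}) by $S+C$. This is
the required upper bound.

For the lower bound, take the greedy martingale for $\Phi$ and the policy of
Lemma \ref{lem:dual}(b). Then $\ex[X-nf(Y/n)]\ge S-o(1)$. The policy is stopped
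with exponentially small probability. So it remains to show that
$n\,\ex\phi(\pi(Y/n))\le C$ for the unstopped policy.

Taking the inner product of $A_s(\la_{s-1})\hat\Delta_s=\xi_s(\la_{s-1})$ with
$e_i$ shows that the $i$th coordinate $\hat\Delta_{s,i}$ of the step satisfies
\[
c_2w_i\hat\Delta_{s,i}
=e_i\cdot\xi_s(\la_{s-1})-s\,e_i^TH(\la_{s-1})\hat\Delta_s .
\]
The right side is bounded, since $|\hat\Delta_s|\le C/s$. Hence
$|\hat\Delta_{s,i}|\le C/(s+w_i)$. With $p=p_1$, the Azuma-Hoeffding inequality
gives
\[
\|z_i(\la_n)\|_{L^p}\le Cw_i^{-1/2}=Cn^{-1/p_i},\qquad
\|\la_n-\la_{s-1}\|_{L^p}\le Cs^{-1/2}.
\]
Since $|\Delta_s|\le C/s$ and the densities are bounded,
$\ex[I_sQ_s|\calf_{s-1}]=\mu(\la_{s-1})+O(1/s)$. The consumption $Y$ differs
from the sum of these conditional means by a martingale with bounded
increments. Therefore
\[
\|Y-n\mu(\la_n)\|_{L^p}\le C\sqrt n+C\sum_{s\le n}s^{-1/2}\le C\sqrt n .
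\]
It follows that $\|\pi(Y/n)-\la_n\|_{L^p}\le Cn^{-1/2}$. As $2\le p_i\le p$, we
obtain $\ex|z_i(\pi(Y/n))|^{p_i}\le C/n$ for every $i$. $\Box$

\medskip
\noindent{\bf Remark:} A direction with $p_i=2$ contributes nothing. When
$\Sigma(\bar\la)$ is a multiple of $H(\bar\la)$, the coefficient is
proportional to $\sum_i(\frac12-\frac1{p_i})$, the exponent familiar from
Laplace's method. In general, it also depends on how the degenerate directions
lie relative to the noise. For the knapsack recursion and singularities of type
(\ref{type}), this answers the analogue of the question in \cite{CD1,CD2}. For
instance, take uniform prices with $\theta=d=K=1$, and the admissible reward
$h(x)=\frac12x^2-(x-\frac12)^4$. Then $\psi(y)=(y-\frac12)^4$, the fluid optimum
is unique, and $V_n(h)=\frac n2+\frac1{16}\log n+O(1)$.

\end{document}
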